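\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Eq}{\operatorname{Eq}}

\title{Approximation with SiLU Networks:\\ Constant Depth and Rates Beyond the ReLU Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that SiLU networks with nine hidden layers approximate every function in the unit ball of $W^{n,\infty}([-B,B]^d)$ to accuracy $\varepsilon$ using
\[
\cO\left(\frac{\varepsilon^{-d/n}}{\ln(1/\varepsilon)}\sqrt{\frac{\ln\ln\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}}\right)
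\]
parameters. This improves Ayena's bound $\cO(\varepsilon^{-d/n})$. It also improves the bound $\cO(\varepsilon^{-d/n}/\ln(1/\varepsilon))$ that follows from recent work of Nagler, which no ReLU network of fixed depth can beat. The gain requires very large weights, and we determine how large. With $W$ parameters of magnitude at most $R$, the optimal error at any fixed depth of at least nine has exact order $(W\ln(W\ln R))^{-n/d}$, for $R$ ranging from a power of $W$ up to the magnitude that our construction uses.
\end{abstract}

\section{Introduction}
\label{sec1}

Neural networks with one hidden layer are dense in the continuous functions on a cube \cite{cybenko}. The quantitative theory asks how the error decreases with the number $W$ of parameters. Its standard test case is the unit ball $\cF_{n,d}$ of the Sobolev space $W^{n,\infty}$ in dimension $d$.

For ReLU networks the answer is known. Yarotsky \cite{yar17} obtained the rate $W^{-n/d}$ up to logarithms. Faster rates come from storing many bits in each weight and extracting them afterwards \cite{bmm,yar18,lu,shen,siegel}. Nagler \cite{nagler} recently removed the last logarithmic losses: width $\cO(N)$ and depth $\cO(L)$ give error $\cO((N^2L^2\ln N)^{-n/d})$. At fixed depth this is
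\begin{equation}
\label{eq:barrier}
(W\ln W)^{-n/d}.
\end{equation}
By the VC-dimension bounds of \cite{bmm,bhlm}, no piecewise polynomial activation does better at fixed depth, however large the weights are.

For smooth activations, the rate $W^{-n/d}$ at fixed depth goes back to Mhaskar \cite{mhaskar}; see also \cite{deryck,liu}. Ayena \cite[Theorem 8]{ayena} states this rate for SiLU networks whose depth depends on $d$, $n$ and the domain, and whose weights grow with the required precision. Since a rescaled SiLU neuron imitates a ReLU neuron \cite{beyond}, Nagler's theorem gives \eqref{eq:barrier} for SiLU too. To our knowledge, this is the best fixed-depth rate available for SiLU.

The aim of this article is to go past \eqref{eq:barrier}. For large $t$, put
\[
\Lambda(t)=\sqrt{\frac{\ln\ln t}{\ln\ln\ln t}} .
\]
We prove that nine hidden SiLU layers achieve the rate $(W\ln W\cdot\Lambda(W))^{-n/d}$, for all $d$ and $n$.

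The gain comes from the exponential tail of SiLU. Two layers can form a sum of products of sums of exponentials. Koiran's real $\tau$-conjecture \cite{koiran} predicted that such an expression changes sign only polynomially often in its size. Frijio \cite{frijio} has shown that a truncated theta series is a counterexample, by a tensor decomposition for which he names \cite{sat,openai} as related work and inspiration. We turn this series into a decoder that reads about $\Lambda(W)\ln W$ bits from each weight. The decomposition (Proposition~\ref{pro:split}) and its application to the theta series are taken from \cite{frijio}. We prove them in full because we need bounds on the coefficients, as well as a sharper count than the one stated there.

The article is arranged as follows. Section~\ref{sec2} fixes the definitions. Section~\ref{sec3} proceeds from the basic gates to the main theorem:
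\begin{itemize}
\item Theorem~\ref{theo:sim} realizes ramps, exponentials and products with one SiLU layer each.
\item Theorem~\ref{theo:dec} computes the parity of a $\nu$-bit integer, given as one real number, with three layers of width $2^{o(\nu)}$.
\item Theorem~\ref{theo:table} stores Boolean tables. It follows (Corollary~\ref{coro:vc}) that the VC dimension of fixed-depth SiLU or sigmoid networks is not $\cO(W\ln W)$.
\item Theorem~\ref{theo:low} is a lower bound in which the magnitude $R$ of the weights enters only through $\ln\ln R$.
\item Theorem~\ref{theo:main}, the main result, gives the exact order $(W\ln(W\ln R))^{-n/d}$ up to $R=\exp(W^{\Lambda(W)})$. Corollary~\ref{coro:deep} shows that the advantage over ReLU persists when the depth grows.
\end{itemize}
Section~\ref{sec4} discusses the parameters and the limits of the result. The appendices contain estimates for SiLU and the proof of Proposition~\ref{pro:split}.

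\section{Definition of the network classes and of the approximation error}
\label{sec2}

\paragraph{Definition}
Write $\rho(x)=\mathrm{SiLU}(x)=x/(1+e^{-x})$ and $x_+=\max(x,0)$. A SiLU network with $L$ hidden layers is a function
\[
\Phi=A_{L+1}\circ\rho\circ A_L\circ\cdots\circ\rho\circ A_1 ,
\]
with affine maps $A_i$ and with $\rho$ acting on each coordinate. Its \emph{width} is the largest number of neurons in a hidden layer. Its \emph{size} is the number of nonzero weights and biases, and its \emph{magnitude} is the largest of their absolute values.

Fix integers $d,n\ge1$ and $B>0$. Let $\Omega=[-B,B]^d$ and
\[
\cF_{n,d}=\Bigl\{f\in W^{n,\infty}(\Omega):\ \max_{|\alpha|\le n}\|D^\alpha f\|_{L^\infty(\Omega)}\le1\Bigr\}.
\]
We study
\[
\cE_L(W,R)=\sup_{f\in\cF_{n,d}}\ \inf_{\Phi}\ \sup_{x\in\Omega}|f(x)-\Phi(x)|,
\]
where $\Phi$ runs over SiLU networks with at most $L$ hidden layers, size at most $W$ and magnitude at most $R$.

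\paragraph{Mixed networks}
We first build exact networks from three kinds of gates:
\[
\text{ramps } y_+,\qquad \text{exponentials } e^y,\qquad \text{products } y_1\cdots y_k\ \text{ of arity } k\ge1 .
\]
A \emph{mixed network} consists of layers of such gates. Each argument of a gate is an affine function of the preceding layer (of the input, for the first layer). The output is an affine function of the last layer. In the width, a product of arity $k$ counts as $2^k$ gates. Products of arity one carry values to the next layer. The network is \emph{bounded by $H$} on a set $X$ if its coefficients, and the arguments and values of its gates for inputs in $X$, are at most $H$ in absolute value.

\medskip
\noindent\textbf{Convention.} Positive constants $c,C$ may change from line to line. They are absolute in Sections~\ref{sec31}--\ref{sec33}. In Section~\ref{sec34} they may depend on $d,n,B$, and in lower bounds also on $L$. The same holds for the constants in $\cO$ and $\asymp$.

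\section{Theoretical results: Efficient bit extraction with SiLU}
\label{sec3}

\subsection{A constant-depth building block: Ramps, exponentials and products}
\label{sec31}

We begin by converting mixed networks into SiLU networks of the same depth. The product formula below is that of Lin, Tegmark and Rolnick \cite{lin}; for two factors it is the one in \cite[Theorem 2]{ayena}.

\begin{theo}
\label{theo:sim}
Consider a mixed network with $L$ layers, width $N$ and arities at most $r$, where $r\ge1$, that is bounded by $H\ge2$ on $X$. For every $\eta\in(0,1)$ it is approximated within $\eta$ on $X$ by a SiLU network with $L$ hidden layers, width at most $2N$ and magnitude at most $(NH/\eta)^{CLr^3}$.
\end{theo}

\begin{proof}
Put $\Gamma=2rNH(3H)^r$ and $\delta=\eta\Gamma^{-L}$. We approximate each gate within $\delta$ for all arguments at distance at most $1$ from the true ones. Such arguments satisfy $|y|\le2H$, and also $e^y\le3H$ in an exponential gate. We use the estimates of Appendix~\ref{appA}.

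\emph{Ramps.} By \eqref{A1}, $|\delta\rho(y/\delta)-y_+|\le\delta$.

\emph{Exponentials.} Define $T$ by $e^T=4(3H)^3\delta^{-2}$, so that $y\le T$. The expression $e^T(\rho(y-T)-e\,\rho(y-T-1))$ becomes exactly $e^y$ if $\rho(x)$ is replaced by $xe^x$. Hence \eqref{A2} gives
\[
\bigl|e^T\bigl(\rho(y-T)-e\,\rho(y-T-1)\bigr)-e^y\bigr|\le2e^{3y/2-T/2}\le\delta .
\]

\emph{Products.} Let $k\le r$ and $a=-3k$. Integrating once in each variable gives
\begin{equation}
\label{eq:prod}
\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,\rho(a+h\,\sigma\cdot y)
=h^k\,y_1\cdots y_k\int_{[-1,1]^k}\rho^{(k)}(a+h\,\theta\cdot y)\,d\theta .
\end{equation}
Divide by $(2h)^k\rho^{(k)}(a)$. If $0<h\le1/(2kH)$, then by \eqref{A3} and \eqref{A4} the result differs from $y_1\cdots y_k$ by at most
\[
h\,k\,(2H)^{k+1}(k+1)!\,(3k+2)\,e^{3k}.
\]
So $h=\delta(rH)^{-Cr}$ suffices.

On the arguments considered, every gate is $r(3H)^r$-Lipschitz for the maximum norm. The largest error $e_\ell$ in layer $\ell$ therefore satisfies $e_1\le\delta$ and $e_{\ell+1}\le\frac12\Gamma e_\ell+\delta$. By induction $e_\ell\le\delta\Gamma^{\ell-1}$. All arguments, and the output, thus have error at most $NH\delta\Gamma^{L-1}\le\eta<1$, which also justifies each step of the induction.

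Every coefficient in the three formulas is at most $(NH/\eta)^{CLr^3}$. After composing adjacent affine maps, each parameter is a sum of at most $r+1$ products of at most three old or new coefficients. This gives the bound on the magnitude.
\end{proof}

\subsection{Efficient Parity via a Theta Series}
\label{sec32}

A \emph{$\nu$-bit decoder} is a mixed network that maps every $u\in[k,k+\frac14]$ to $k\bmod2$, for all integers $0\le k<2^\nu$. Piecewise linear interpolation gives the \emph{elementary decoder}, with one layer of ramps and with width and coefficients $\cO(2^\nu)$. We pad it to three layers.

A much smaller decoder rests on the following decomposition. Let $\cP(w)$ be the set of partitions of the integer $w\ge0$. Consider a directed multigraph in which each edge $e$ has an integer weight $w_e\ge0$. A \emph{labelling} assigns an element of $\cP(w_e)$ to each of the two ends of every edge $e$. The function $\Eq$ equals $1$ on labellings in which the two ends of every edge agree, and $0$ on the others. A function of the labelling is \emph{$r$-split} if it is a product $U_1\cdots U_r$, where $U_j$ depends only on the ends in the $j$-th block of some partition of the vertices into $r$ blocks of equal size.

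\begin{pro}[After {\cite[Sections 3--5]{frijio}}]
\label{pro:split}
Let $r,\mu\ge2$ be even, and let $m\ge0$ and $E\ge1$ be integers. Suppose that the graph has $K=r^{2^m}$ vertices and $\mu$ edges for each ordered pair of vertices, loops included. Put $M=\mu K^2$ and suppose $\sum_ew_e\le E$. Then $\Eq$ is a sum of at most
\[
(2E+1)^{3M}\exp\bigl(3\sqrt{ME/2^m}\bigr)
\]
$r$-split functions, whose factors are real and bounded by $e^{12ME^2}$ in absolute value.
\end{pro}

Different summands may use different partitions of the vertices. The proof is in Appendix~\ref{appB}.

\begin{theo}
\label{theo:dec}
For every sufficiently large $\nu$ there is a $\nu$-bit decoder with three layers and width at most
\[
\exp\Bigl(C\nu\sqrt{\ln\ln\nu/\ln\nu}\Bigr).
\]
Its first layer consists of exponentials whose arguments have coefficients at most $e^{C\nu}$. Its second layer consists of products of arity at most $\log_2\nu$, and its third of two ramps. All remaining coefficients are at most $\exp(\nu^C)$.
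\end{theo}

\begin{proof}
Let $m$ be the largest integer with $4m2^m\le\log_2\nu$, so that $2^m\asymp\ln\nu/\ln\ln\nu$. Put
\[
r=2^m,\quad g=r^{2^m},\quad \ell=\lceil\nu/g^2\rceil,\quad \nu'=\ell g^2,\quad \beta=2^\ell,\quad T=\beta^g .
\]
Then $g^4\le\nu\le\nu'\le2\nu$ and $\beta\ge2^{g^2}\ge(2g)^g$.

\emph{Step 1: parity as a sign.} Define
\[
\Theta(u)=\sum_{a=0}^{2^{\nu'}-1}(-1)^ae^{8au-4a^2}.
\]
Let $u=k+\delta$ with $0\le k<2^\nu$ and $0\le\delta\le\frac14$. The term $a=k$ has absolute value at least $1$. Relative to it, the term $a=k+j$ has absolute value $e^{-4(j^2-2j\delta)}\le e^{-2|j|}$. Since $2/(e^2-1)<\frac12$, we get $(-1)^k\Theta(u)\ge\frac12$. Therefore
\begin{equation}
\label{eq:clip}
k\bmod2=\bigl(\tfrac12-\Theta(u)\bigr)_+-\bigl(-\tfrac12-\Theta(u)\bigr)_+ .
\end{equation}
It remains to compute $\Theta$ with two layers.

\emph{Step 2: $\Theta$ as a sum over labellings.} We follow \cite[Section 2]{frijio}. Write $a=\sum_{0\le p,q<g}a_{pq}\beta^{p+gq}$ with digits $0\le a_{pq}<\beta$, and set
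\[
h_p(Z)=\sum_qa_{pq}Z^q,\qquad h(Z)=\sum_p\beta^ph_p(Z).
\]
Then $a=h(T)$ and $\deg h^2<2g$. Lagrange interpolation gives
\begin{equation}
\label{eq:lagr}
a^2=\sum_{v=0}^{2g-1}\lambda_vh(v)^2,\qquad \lambda_v=\prod_{v'\ne v}\frac{T-v'}{v-v'},\qquad|\lambda_v|\le T^{2g}=2^{2\nu'} .
\end{equation}
Moreover $0\le h_p(v)<\beta(2g)^g\le\beta^2$.

Take the vertices $0,\dots,g-1$. For $0\le p<g$ and $0\le v<2g$, draw an edge $(p,v)$ from $p$ to $v\bmod g$, of weight $9\ell^2$. Proposition~\ref{pro:split} applies with
\[
\mu=2,\qquad M=2g^2,\qquad E=18g^2\ell^2,\qquad\sqrt{ME}=6\nu'.
\]
Padding the subsets of $\{2,\dots,2\ell+1\}$ with ones gives $\beta^2$ distinct elements of $\cP(9\ell^2)$. We identify them with the integers $0,\dots,\beta^2-1$.

Define a function $A_p$ of $u$ and of the labels at the vertex $p$. It is zero unless all these labels are such integers and the outgoing ones are the values $h_p(0),\dots,h_p(2g-1)$ of a polynomial $h_p$ as above. In that case $h_p$ is unique. We then put $a_p=\beta^ph_p(T)$ and
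\[
A_p=(-1)^{a_p}\exp\Bigl(8a_pu-4\sum_{v\in\{p,p+g\}}\lambda_vz_v^2\Bigr),
\qquad z_v=\sum_{p'}\beta^{p'}\cdot\bigl(\text{label at the head of }(p',v)\bigr).
\]
The labellings with $\Eq\cdot\prod_pA_p\ne0$ correspond bijectively to the integers $0\le a<2^{\nu'}$. For them $\sum_pa_p=a$ and $z_v=h(v)$. By \eqref{eq:lagr},
\[
\Theta(u)=\sum_{\text{labellings}}\Eq\cdot\prod_pA_p .
\]

\emph{Step 3: splitting.} Insert the decomposition $\Eq=\sum_{i=1}^{I}U_{i1}\cdots U_{ir}$ of Proposition~\ref{pro:split}, with blocks $V_{i1},\dots,V_{ir}$. For each $i$, every end lies in exactly one block. Hence
\[
\Theta(u)=\sum_{i=1}^I\prod_{j=1}^rS_{ij}(u),\qquad S_{ij}(u)=\sum_{\text{labels in }V_{ij}}U_{ij}\prod_{p\in V_{ij}}A_p .
\]
A block contains $4g^2/r$ ends. So $S_{ij}$ is a linear combination of at most $t=\beta^{8g^2/r}=2^{8\nu'/r}$ functions $e^{\xi u+\zeta}$, with coefficients at most $e^{12ME^2}\le\exp(\nu^C)$. From $z_v\le\beta^{g+2}$ and \eqref{eq:lagr} we get $|\xi|,|\zeta|\le e^{C\nu}$.

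The first layer consists of these exponentials, at most $Irt$ in number. The second consists of the $I$ products and has width $I2^r\le I\nu$. Finally,
\[
\ln I\le6g^2\ln(2E+1)+18\nu'2^{-m/2},\qquad \ln t\le8\nu'2^{-m}.
\]
Since $g^2\le\sqrt\nu$, both are $\cO(\nu2^{-m/2})$, as required.
\end{proof}

\begin{rem}
The size stated in \cite[Theorem 1.1]{frijio} is $\exp(\cO(\nu/(\ln\nu)^{1/4}))$. The better exponent here comes from counting only the original labels in each block. A saving of $\sqrt{\ln\nu}$ in the exponent also appears in \cite{eth}, for general arithmetic circuits computing exponential sums of local factors.
\end{rem}

\subsection{Storage of Boolean Tables}
\label{sec33}

Next we store $b$ bits in each entry of a weight matrix. Selecting an entry by its row and column is a familiar device \cite{maass,shen}. What changes is the admissible word length $b$.

\begin{theo}
\label{theo:table}
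Let $b$ be a power of two, and let a three-layer $3b$-bit decoder of width $S$ be given. Every function $\chi:\{0,1\}^p\to\{0,1\}$ is computed by a mixed network with five layers and width $\cO(\sqrt{2^p/b}+b+S)$. Its first two layers consist of ramps and products of arity three, with coefficients at most $8^b+p$. Its last three layers are the decoder.
\end{theo}

\begin{proof}
Append zero bits to the input if necessary, so that $2^p\ge b$. Split the bits into three groups, encoding integers $i<I$, $i'<I'$ and $t<b$, with $I,I'\le2\sqrt{2^p/b}$. The indicator that a group equals a given pattern is $(1-\text{Hamming distance})_+$, which is one ramp. The first layer computes all these indicators, denoted $X_i$, $Y_{i'}$ and $Z_t$.

Let $w_{ii'}=\sum_{t<b}\chi(i,i',t)8^t<8^b$. With $I'$ products, the second layer computes
\begin{equation}
\label{eq:lookup}
u=\sum_{i'}Y_{i'}\Bigl(\sum_iw_{ii'}X_i\Bigr)\Bigl(\sum_t8^{-t}Z_t\Bigr).
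\end{equation}
On the input $(i,i',t)$ this equals $8^{-t}w_{ii'}$. Its fractional part is less than $1/7$. Its integer part is less than $2^{3b}$ and has parity $\chi(i,i',t)$, which the decoder returns.
\end{proof}

For large $N$, a decoder of width $S\le\sqrt N$ exists in each of two cases:
\begin{itemize}
\item[(a)] $b\le\frac1{12}\log_2N$, with the elementary decoder;
\item[(b)] $\ln N\le b\le c_1\Lambda(N)\ln N$, with Theorem~\ref{theo:dec}, where $c_1>0$ is a small absolute constant.
\end{itemize}
Indeed, in case (b) the number $\nu=3b$ satisfies $\sqrt{\ln\nu/\ln\ln\nu}\sim\Lambda(N)$.

\begin{coro}
\label{coro:vc}
For all large $W$ there is an architecture with five hidden layers and at most $W$ parameters whose VC dimension is at least $c\,W\ln W\cdot\Lambda(W)$. This holds for SiLU and for the logistic sigmoid $\varsigma(x)=1/(1+e^{-x})$.
\end{coro}

\begin{proof}
Take $b\asymp\Lambda(N)\ln N$ in case (b), and $2^p\asymp N^2b$. By Theorems~\ref{theo:table} and~\ref{theo:sim}, a fully connected SiLU architecture with $\cO(N^2)$ parameters, thresholded at $\frac12$, shatters $\{0,1\}^p$. Choose $N\asymp\sqrt W$.

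For the sigmoid, $e^T\varsigma(y-T)\to e^y$ locally uniformly as $T\to\infty$. Formula \eqref{eq:prod} yields products at any point $a$ with $\varsigma^{(k)}(a)\ne0$. On Boolean inputs, the first-layer indicators and \eqref{eq:clip} are step functions evaluated away from their jumps, so steep sigmoids approximate them.
\end{proof}

For sigmoid networks of fixed depth, the best earlier lower bound that we know has order $W\ln W$ \cite{maass}. The quadratic lower bound of \cite{ks} needs growing depth, and the general upper bound is $\cO(W^4)$ \cite{km}.

\subsection{Approximation of Sobolev Functions}
\label{sec34}

\subsubsection{A Construction with Nine Hidden Layers}

We encode a smooth function by a bounded number of bits per dyadic cube. Such multiscale quantization is classical; see \cite{siegel} for its use in networks. Below, $\lfloor\cdot\rfloor$ and $\{\cdot\}$ are the coordinatewise integer and fractional parts.

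\begin{lem}
\label{lem:digits}
Let $\|F\|_{W^{n,\infty}([0,1]^d)}\le C_0$. There are an integer $C_1=C_1(C_0,d,n)$ and integers $c_{j,\alpha}(k)\in[-C_1,C_1]$ such that, for all $J\ge0$ and $z\in[0,1)^d$,
\[
\Bigl|F(z)-\sum_{j=0}^J2^{-jn}\sum_{|\alpha|<n}c_{j,\alpha}(\lfloor2^jz\rfloor)\,\{2^jz\}^\alpha\Bigr|\le C_12^{-Jn}.
\]
\end{lem}

\begin{proof}
We define the partial sums $P_j$ recursively, starting from $P_{-1}=0$. On the cube $Q=2^{-j}(k+[0,1)^d)$, a Taylor polynomial $T_Q$ of degree less than $n$ satisfies $|F-T_Q|\le C2^{-jn}$. The restriction of $2^{jn}(T_Q-P_{j-1})$ to $Q$ is a polynomial of degree less than $n$ in $2^jz-k$. Round its coefficients to obtain $c_{j,\alpha}(k)$.

Then $|P_j-T_Q|\le n^d2^{-jn}$ on $Q$. Hence $|F-P_j|\le C2^{-jn}$, with $C$ independent of $j$. Applied at level $j-1$, this shows that $2^{jn}(T_Q-P_{j-1})$ is uniformly bounded on $Q$. So are its coefficients, by equivalence of norms on polynomials of degree less than $n$.
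\end{proof}

\begin{pro}
\label{pro:upper}
Let $N$ be large and let $b$ be a power of two in case (a) or (b). Every $f\in\cF_{n,d}$ is approximated on $\Omega$ within $C(N^2b)^{-n/d}$ by a SiLU network with nine hidden layers and width at most $CN$. Its magnitude is at most $N^{C_2}$ in case (a) and at most $\exp(e^{C_2b})$ in case (b), where $C_2=C_2(d,n,B)$.
\end{pro}

\begin{proof}
Let $J=3h$ be the largest multiple of three with $2^{Jd}\le N^2b$. Put $y=(x+(B,\dots,B))/(4B)\in[0,\frac12]^d$. By the extension theorem \cite[Chapter VI]{stein}, $f(x)=F(y)$ for some $F$ with $\|F\|_{W^{n,\infty}(\R^d)}\le C$.

\emph{Step 1: shifted grids.} We avoid the boundaries of the cubes by a partition of unity, as in \cite{kl}. Let $\tau(t)=\operatorname{dist}(t,\mathbb Z)$ and
\[
\psi(t)=\bigl(4\tau(t+\tfrac18)-\tfrac12\bigr)_+-\bigl(4\tau(t+\tfrac18)-\tfrac32\bigr)_+ .
\]
Then $\psi\ge0$, $\psi(t)+\psi(t+\frac12)=1$, and $\psi(t)=0$ when $\{t\}\ge\frac34$. For $s\in\{0,1\}^d$ put
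\[
z^s=y+2^{-J-1}s\in[0,1)^d,\qquad\Psi_s=\prod_{i=1}^d\psi(2^Jz_i^s),\qquad\text{so that}\quad\sum_s\Psi_s=1 .
\]
Apply Lemma~\ref{lem:digits} to each function $F(\cdot-2^{-J-1}s)$. Write the coefficients as $\sum_{q=1}^{2C_1}(-1)^q\chi_{s,j,\alpha,q}(k)$, where each $\chi_{s,j,\alpha,q}$ is a Boolean function of the $jd$ binary digits of $k$. Then
\begin{equation}
\label{eq:G}
G(x)=\sum_s\sum_{j=0}^J\sum_{|\alpha|<n}\sum_{q=1}^{2C_1}(-1)^q2^{-jn}\,\Psi_s\;\chi_{s,j,\alpha,q}(\lfloor2^jz^s\rfloor)\,\{2^jz^s\}^\alpha
\end{equation}
satisfies $|f-G|\le C_12^{-Jn}$ on $\Omega$. We compute $G$ exactly by a mixed network, carrying forward all values that are needed later.

\emph{Step 2: cutoffs (layers 1--4).} Let $z$ be a coordinate of some $z^s$. Since $\tau(k\tau(t))=\tau(kt)$ for integers $k$,
\[
\tau(2^Jz+\tfrac18)=\tau\Bigl(2^h\tau\bigl(2^h\tau(2^hz+2^{-2h-3})\bigr)\Bigr).
\]
Each copy of $\tau$ has $\cO(2^h)$ linear pieces on the range of its argument, so it takes one layer of $\cO(2^h)$ ramps. A fourth layer gives $\psi(2^Jz)$. This value is exact for every $x\in\Omega$.

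\emph{Step 3: addresses (layers 1--3).} Call $z\in[0,1)$ \emph{good} if $\{2^Jz\}\le\frac34$. For $1\le v<2^h$ let
\[
\theta_v(z)=\bigl(2^{J+2}(z-v2^{-h})+1\bigr)_+-\bigl(2^{J+2}(z-v2^{-h})\bigr)_+ .
\]
If $z$ is good and $z<v2^{-h}$, then $z\le v2^{-h}-2^{-J-2}$. For good $z$, therefore, $\theta_v(z)$ is the indicator of $z\ge v2^{-h}$. The first $h$ binary digits of $z$ are affine functions of these indicators, and $\{2^hz\}=2^hz-\sum_v\theta_v(z)$.

The numbers $\{2^hz\}$ and $\{2^{2h}z\}$ have the same separation property, with larger gaps. Three such layers thus give the first $J$ digits of every good $z$. Each $\{2^jz\}$ with $j\le J$ is an affine function of $z$ and these digits.

\emph{Step 4: tables and products (layers 4--9).} Layers 4--8 evaluate all the functions $\chi_{s,j,\alpha,q}$ in parallel by Theorem~\ref{theo:table}. Layer 9 computes each term of \eqref{eq:G} by one product of arity at most $d+n$. If all coordinates of $z^s$ are good, all factors are correct. Otherwise some factor $\psi(2^Jz_i^s)$ is exactly zero, and the term is again correct.

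\emph{Step 5: width and magnitude.} We have $J=\cO(\ln N)$, $b\le(\ln N)^2$ and $S\le\sqrt N$. The width is at most a constant times
\[
2^{J/3}+J+\sum_{j=0}^J\Bigl(\sqrt{2^{jd}/b}+b+S\Bigr)=\cO(N).
\]
In case (a) there is no exponential gate, the coefficients are at most $N^C$, and the arities are bounded. The network is therefore bounded by $H=N^C$ on $\Omega$.

In case (b) we have $N\le e^b$. The first five layers, and the arguments of the exponentials in layer 6, are bounded by $e^{Cb}$ on all of $\Omega$. Layers 7--9 have coefficients at most $\exp(b^C)$ and arities $\cO(\ln b)$. The network is therefore bounded by $H=\exp(e^{Cb})$.

Theorem~\ref{theo:sim} with $\eta=2^{-Jn}\asymp(N^2b)^{-n/d}$ now gives the claim. In case (b), its exponent $CLr^3=\cO((\ln b)^3)$ is absorbed into $C_2$.
\end{proof}

\begin{rem}
The proof of \cite[Theorem 8]{ayena} replaces indicators of cubes by continuous networks. This cannot be done uniformly near the boundaries of the cubes, which is why we use the cutoffs $\Psi_s$.
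\end{rem}

\subsubsection{A Matching Lower Bound}

Covering arguments such as those of \cite{pw} allow each parameter to carry about $\ln(WR)$ bits. We show that at fixed depth only $\cO(\ln(W\ln R))$ bits can be used. We replace SiLU by a piecewise Taylor polynomial, as is done for Boolean sigmoid circuits in \cite{lrww}, and then count layer by layer as in \cite{bmm}.

We use Warren's bound \cite{warren} in the form given in \cite{gj}: if $s\ge W$, then $s$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables take at most $(8e\Delta s/W)^W$ sign vectors in $\{-1,0,1\}^s$.

\begin{theo}
\label{theo:low}
For every $L\ge1$ there is $c=c(d,n,B,L)>0$ such that, for all $W\ge2$ and $R\ge3$,
\[
\cE_L(W,R)\ge c\,\bigl(W\ln(W\ln R)\bigr)^{-n/d}.
\]
\end{theo}

\begin{proof}
Divide $\Omega$ into $m=k^d$ equal cubes with centres $x_i$. Fix a smooth $\phi$ supported in $(-1,1)^d$ with $\phi(0)=1$. For a small $c_0=c_0(d,n,B)$, all the functions
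\[
2c_0k^{-n}\sum_{i=1}^m\sigma_i\,\phi\bigl(k(x-x_i)/B\bigr),\qquad\sigma\in\{\pm1\}^m,
\]
belong to $\cF_{n,d}$. Suppose that $\cE_L(W,R)<c_0k^{-n}$. Then for every $\sigma$ some admissible network satisfies $\sigma_i\Phi(x_i)>c_0k^{-n}$ for all $i$.

For an integer $D\ge1$, define $\tilde\rho(x)=x_+$ outside $[-D,D)$. On each interval $[j,j+1)\subset[-D,D)$ with $j\in\mathbb Z$, let $\tilde\rho$ be the Taylor polynomial of $\rho$ of degree $D$ at the midpoint. By \eqref{A1} and \eqref{A3},
\[
\sup_{\R}|\rho-\tilde\rho|\le\max\bigl(e^{-D/2},(D+1)2^{-D-1}\bigr)\le2e^{-D/2}.
\]
Since $|\rho'|\le2$, replacing $\rho$ by $\tilde\rho$ changes the output by at most $2e^{-D/2}(2WR)^L$. For $D=\lceil C\ln(mWR)\rceil$ this is less than $c_0k^{-n}$. The modified networks therefore realize all $2^m$ sign patterns on the points $x_i$.

We now count these patterns. After deleting neurons with no nonzero outgoing weight, each network fits into a fully connected architecture of width $W$. There are at most $(CW^2)^W$ choices of its depth and of $W$ positions containing the nonzero parameters. Fix one choice.

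We partition the parameter space $\R^W$ layer by layer. Suppose that on each current cell the pre-activations of layer $\ell$ at all the $x_i$ are polynomials of degree at most $(D+1)^{\ell-1}$ in the parameters. This holds for $\ell=1$ with one cell. Subdivide each cell by comparing these $mW$ polynomials with the $2D+1$ breakpoints of $\tilde\rho$. By Warren's bound, a cell splits into at most
\[
\bigl(8e(D+1)^L(2D+1)m\bigr)^W
\]
cells, and on each of them the hypothesis holds for $\ell+1$. The same bound applies to the number of output sign patterns on a final cell. Hence
\[
2^m\le(CW^2)^W\bigl(8e(D+1)^L(2D+1)m\bigr)^{(L+1)W}.
\]
Taking logarithms gives $m/W\le C\ln(m/W)+2C\ln(W\ln R)$, and so $m\le C'W\ln(W\ln R)$. For the smallest $k$ with $k^d>C'W\ln(W\ln R)$, we conclude that $\cE_L(W,R)\ge c_0k^{-n}$.
\end{proof}

\subsubsection{The Exact Rate at Constant Depth}

The two bounds combine into the main result.

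\begin{theo}
\label{theo:main}
Fix $d,n\ge1$, $B>0$ and $L\ge9$. For all sufficiently large $W$, and uniformly for $W^{C_2}\le R\le\exp(W^{\Lambda(W)})$,
\[
\cE_L(W,R)\asymp\bigl(W\ln(W\ln R)\bigr)^{-n/d}.
\]
In particular, for all sufficiently small $\varepsilon>0$ and every $f\in\cF_{n,d}$, there is a SiLU network $\widetilde f_\varepsilon$ with nine hidden layers such that
\[
\sup_{x\in\Omega}|f(x)-\widetilde f_\varepsilon(x)|\le\varepsilon,\qquad
\operatorname{size}(\widetilde f_\varepsilon)\le C(d,n,B)\,\frac{\varepsilon^{-d/n}}{\ln(1/\varepsilon)}\sqrt{\frac{\ln\ln\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}} .
\]
\end{theo}

\begin{proof}
The lower bound is Theorem~\ref{theo:low}. The networks of Proposition~\ref{pro:upper} have $\cO(N^2)$ parameters, even when zero entries are counted. Choose $N\asymp\sqrt W$ so that this number is at most $W$. It suffices to find $b\ge c\ln(W\ln R)$ for which the magnitude is at most $R$.

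If $\ln\ln R\le2C_2\ln N$, take the largest power of two allowed in case (a). Then $b\asymp\ln N\asymp\ln(W\ln R)$, and the magnitude is at most $N^{C_2}\le R$.

Otherwise, let $b$ be the largest power of two with
\[
b\le\min\bigl(C_2^{-1}\ln\ln R,\ c_1\Lambda(N)\ln N\bigr).
\]
For large $N$ we have $b\ge\ln N$, so case (b) applies, and the magnitude is at most $R$. Since $\ln\ln R\le\Lambda(W)\ln W\asymp\Lambda(N)\ln N$, we again have $b\asymp\ln(W\ln R)$.

At $R=\exp(W^{\Lambda(W)})$ the error is $\cO((W\ln W\cdot\Lambda(W))^{-n/d})$. This is at most $\varepsilon$ when $W$ is a sufficiently large multiple of $\varepsilon^{-d/n}/(\ln(1/\varepsilon)\Lambda(1/\varepsilon))$.
\end{proof}

\subsubsection{Deep Network Construction}

For ReLU networks of width $N$ and depth $T\le N^{1/4}$, the rate $(N^2T^2\ln N)^{-n/d}$ is optimal even with unrestricted weights \cite{bhlm,nagler}. SiLU improves on it throughout this range.

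\begin{coro}
\label{coro:deep}
Let $N$ be large and $1\le T\le N^{1/4}$. Every $f\in\cF_{n,d}$ is approximated on $\Omega$ within $C\bigl(N^2T^2\ln N\cdot\Lambda(N)\bigr)^{-n/d}$ by a SiLU network of width at most $CN$ with at most $4T+5$ hidden layers.
\end{coro}

\begin{proof}
We may assume that $T$ is a power of two. Take $b\asymp\Lambda(N)\ln N$ in case (b). In Theorem~\ref{theo:table}, use words of $Tb$ bits, and let a fourth group of input bits select one of $T$ weight matrices. After the layer of indicators, use one layer for each matrix. It evaluates \eqref{eq:lookup} with the indicator of that matrix as a fourth factor, and the results are accumulated. This yields a number $u<8^{Tb}$ whose base-$8$ digits are $0$ or $1$, and whose units digit is the required bit.

Suppose that $u<8^{jb}$ with $j\ge1$. Applying $b$ decoders to the numbers $8^{-i}u$, $(j-1)b\le i<jb$, gives the digits in these positions. Subtracting them leaves a number less than $8^{(j-1)b}$. After $T$ rounds of three layers we have the units digit.

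A table on $p$ bits thus takes $4T+1$ layers and width $\cO(\sqrt{2^p/(T^2b)}+Tb+bS)$. Repeat the proof of Proposition~\ref{pro:upper} with $2^{Jd}\asymp N^2T^2b$. Since $2^{J/3}=\cO(N)$ and $J(Tb+bS)=\cO(N)$, the width is still $\cO(N)$. By compactness the mixed network is bounded by some $H$ on $\Omega$, so Theorem~\ref{theo:sim} applies.
\end{proof}

\section{Discussion}
\label{sec4}

\subsection{Parameters of the Construction}

\paragraph{Magnitude $R$}
Theorem~\ref{theo:main} has two regimes. From polynomial magnitudes up to $R=\exp(W^{\cO(1)})$, larger weights do not change the order of the error, and SiLU has exactly the ReLU rate \eqref{eq:barrier}. The error is of smaller order than \eqref{eq:barrier} if and only if $\ln\ln R/\ln W\to\infty$. The very large weights of our networks are therefore unavoidable.

\paragraph{Word length $b$}
The decoder is the only part of the construction that limits $b$ to the order $\Lambda(N)\ln N$. We do not know whether smaller decoders exist, and we do not claim optimality for $R>\exp(W^{\Lambda(W)})$. By Theorem~\ref{theo:low}, a size $\cO(\varepsilon^{-d/n+\gamma})$ with $0<\gamma<d/n$ at fixed depth would require $R\ge\exp\exp(c\,\varepsilon^{-\gamma})$.

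\paragraph{Depth}
Three layers locate the input, two select a word, three decode it, and one evaluates the local polynomials. We have not tried to minimize this number.

\subsection{Numerical Scope}

The results concern the number of real parameters. They do not reduce the number of bits needed to describe $f$, and the weights depend discontinuously on $f$. The factor $\Lambda(W)$ grows very slowly, and the weights are far outside floating-point range. We therefore report no experiments.

\section{Conclusion}

Nine hidden SiLU layers approximate Sobolev functions with $o(\varepsilon^{-d/n}/\ln(1/\varepsilon))$ parameters, which is impossible at fixed depth for ReLU and for every other piecewise polynomial activation. Up to magnitude $\exp(W^{\Lambda(W)})$, the trade-off between the number and the magnitude of the parameters is determined up to constants. It remains open whether still larger weights can improve the exponent $d/n$ at fixed depth.

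\begin{thebibliography}{99}
\small
\bibitem{ayena} K.~O. Ayena. Approximation with SiLU networks: Constant depth and exponential rates for basic operations. arXiv:2512.12132, 2025.
\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{sat} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon 2610.00577, 2026. Cited after \cite{frijio}.
\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2, 1989.
\bibitem{deryck} T.~De Ryck, S.~Lanthaler and S.~Mishra. On the approximation of functions by tanh neural networks. \emph{Neural Netw.} 143, 2021.
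\bibitem{frijio} D.~Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, 2026.
\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\bibitem{km} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{kl} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.
\bibitem{koiran} P.~Koiran. Shallow circuits with high-powered inputs. \emph{Innovations in Computer Science}, 2011.
\bibitem{ks} P.~Koiran and E.~D. Sontag. Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{lrww} J.~Li, D.~Reichman, R.~Williams and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
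\bibitem{lin} H.~W. Lin, M.~Tegmark and D.~Rolnick. Why does deep and cheap learning work so well? \emph{J. Stat. Phys.} 168, 2017.
\bibitem{liu} Y.~Liu, Z.~Wang, L.~Wu and S.~Zhang. Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691, 2026.
\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{maass} W.~Maass. Neural nets with superlinear VC-dimension. \emph{Neural Comput.} 6, 1994.
\bibitem{mhaskar} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{openai} OpenAI. Arithmetic tensor geometry. Preprint, 2026. Cited after \cite{frijio}.
\bibitem{pw} G.~Petrova and P.~Wojtaszczyk. Limitations on approximation by deep and shallow neural networks. arXiv:2212.02223, 2022.
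\bibitem{eth} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences.} arXiv:2612.34699, 2026.
\bibitem{shen} Z.~Shen, H.~Yang and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
\bibitem{siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.} 94, 2017.
\bibitem{yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{Conference on Learning Theory}, 2018.
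\bibitem{beyond} S.~Zhang, J.~Lu and H.~Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.} 25, 2024.
\end{thebibliography}

\appendix

\section{Bounds on SiLU and its derivatives}
\label{appA}

We have $\rho(x)-x_+=-|x|/(1+e^{|x|})$ and $\rho(x)-xe^x=-xe^{2x}/(1+e^x)$. Since $|x|\le e^{|x|/2}$, it follows that
\begin{align}
|\rho(x)-x_+|&\le e^{-|x|/2}\qquad(x\in\R),\label{A1}\\
|\rho(x)-xe^x|&\le e^{3x/2}\qquad\ \ (x\le0).\label{A2}
\end{align}
Differentiation gives $|\rho'(x)|\le1+|x|e^{-|x|}\le2$.

If $|\operatorname{Im}z|\le\pi/2$, then $\operatorname{Re}e^{-z}\ge0$, so $|\rho(z)|\le|z|$. Cauchy's estimate on a circle of radius one gives
\begin{equation}
\label{A3}
|\rho^{(k)}(x)|\le k!\,(|x|+1)\qquad(x\in\R).
\end{equation}

For $x<0$ and $k\ge1$,
\[
\rho^{(k)}(x)=\sum_{j\ge1}(-1)^{j-1}j^{k-1}(jx+k)e^{jx}.
\]
At $x=-3k$ the first term is $-2ke^{-3k}$. Relative to it, the $j$-th term has absolute value at most $\frac32j^ke^{-3k(j-1)}\le\frac32e^{-2(j-1)}$. These ratios sum to less than $\frac12$ over $j\ge2$. Hence
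\begin{equation}
\label{A4}
|\rho^{(k)}(-3k)|\ge e^{-3k}.
\end{equation}

\section{Splitting the Equality Function}
\label{appB}

The argument is that of \cite[Lemmas 3.1 and 4.1]{frijio}, written with a generating function and with bounds on the coefficients added. We use the classical facts that $|\cP(w)|$ is nondecreasing and that $|\cP(w)|\le e^{\pi\sqrt{2w/3}}\le e^{3\sqrt w}$.

\begin{lem}[Separation in two directions]
\label{lem:sep}
Let $w_1,w_2\ge0$ and $w=w_1+w_2$, and put $\kappa(s)=(s+1)^2|\cP(s)|$. There are real functions $F_0,\dots,F_{2w}$ of $\pi,\pi'\in\cP(w_1)$ and $\sigma,\sigma'\in\cP(w_2)$ such that:
\begin{itemize}
\item[(i)] $\sum_sF_s=\mathbf 1_{\pi=\pi'}\mathbf 1_{\sigma=\sigma'}$, and $|F_s|\le e^{6w^2}$;
\item[(ii)] as a matrix with rows $(\pi,\sigma)$ and columns $(\pi',\sigma')$, $F_s$ has rank at most $\kappa(s)$;
\item[(iii)] as a matrix with rows $(\pi,\sigma')$ and columns $(\pi',\sigma)$, $F_s$ has rank at most $\kappa(2w-s)$.
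\end{itemize}
\end{lem}

\begin{proof}
For $w=0$ take $F_0=1$. Let $w\ge1$. For $p,q\ge1$ define
\[
G_{pq}(z)=p(1-z)\,[t^{q-1}]\,\frac{(1-t)^{p-1}}{(1-zt)^{p+1}},
\]
where $[t^j]$ extracts a coefficient. This polynomial has degree at most $q$ and vanishes at $z=1$. Evaluating the majorant $(1+t)^{p-1}(1-t)^{-p-1}$ at $t=\frac12$ shows that the absolute values of its coefficients sum to at most $p\,2^q(3/2)^{p-1}2^{p+1}\le8^{p+q}$.

From $(1-zt)(1-zt')-z(1-t)(1-t')=(1-z)(1-ztt')$ we obtain the identity of formal power series
\[
(1-z)^2\sum_{k\ge1}kz^k\frac{((1-t)(1-t'))^{k-1}}{((1-zt)(1-zt'))^{k+1}}=\frac z{(1-ztt')^2}.
\]
Its coefficient of $t^{p-1}(t')^{q-1}$ reads
\begin{equation}
\label{eq:orth}
\sum_{k\ge1}\frac{z^k}kG_{kp}(z)G_{kq}(z)=pz^p\,\mathbf 1_{p=q}.
\end{equation}

Introduce variables $x_p,x'_p,y_p,y'_p$ for $1\le p\le w$, and the quadratic form
\begin{align*}
Q={}&\sum_ppz^p(x_px'_p+y_py'_p)+\sum_{p,q}z^pG_{pq}(z)(x_py'_q+x'_py_q)\\
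&+\sum_{p,q}z^qG_{pq}(1/z)(x_py_q+x'_py'_q).
\end{align*}
Differentiate $e^Q$ once in $x_p$ for each part $p$ of $\pi$, and likewise in $x',y,y'$ for $\pi',\sigma,\sigma'$. Then set these variables to zero, and call the result $H(\pi,\pi',\sigma,\sigma';z)$. It is a sum, over the perfect matchings of all the parts, of products of coefficients of $Q$. The coefficient for a pair of parts $p,q$ is a polynomial in $z$ of degree at most $p+q$, and all the parts sum to $2w$. Thus $H$ is a polynomial of degree at most $2w$, with coefficients bounded by $(2w)^w8^{2w}\le e^{6w^2}$.

At $z=1$ only the first sum in $Q$ remains. Hence
\[
H(\pi,\pi',\sigma,\sigma';1)=\gamma(\pi)\gamma(\sigma)\mathbf 1_{\pi=\pi'}\mathbf 1_{\sigma=\sigma'},\qquad\gamma(\pi)=\prod_pp^{m_p}m_p!\ge1,
\]
where $m_p$ is the multiplicity of $p$ in $\pi$. So $F_s=[z^s]H/(\gamma(\pi)\gamma(\sigma))$ satisfies (i). The division changes neither of the two ranks.

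For (ii), let $Q_0(x,y)=\sum_{p,q}z^qG_{pq}(1/z)x_py_q$ and $\ell_k(x,y)=kx_k+\sum_qG_{kq}(z)y_q$, with $x_k=0$ for $k>w$. By \eqref{eq:orth},
\[
Q=Q_0(x,y)+Q_0(x',y')+\sum_{k\ge1}\frac{z^k}k\,\ell_k(x,y)\,\ell_k(x',y').
\]
Expanding the exponential of the last sum gives, with numerical constants $c_\lambda$,
\[
e^Q=\sum_{j\ge0}z^j\sum_{\lambda\in\cP(j)}c_\lambda\,\Xi_\lambda(x,y)\,\Xi_\lambda(x',y'),\qquad\Xi_\lambda=e^{Q_0}\prod_i\ell_{\lambda_i}.
\]
No negative power of $z$ occurs in $\Xi_\lambda$. A contribution to $[z^s]e^Q$ is specified by $j\le s$, by $\lambda\in\cP(j)$, and by the power of $z$ taken from the first factor. There are at most $\kappa(s)$ choices. Each contributes a function of $(x,y)$ times a function of $(x',y')$, and hence a matrix of rank at most one. This proves (ii).

Finally, replace $z$ by $1/z$ in $Q$ and multiply each variable of index $p$ by $z^p$. The result is $Q$ with $y$ and $y'$ exchanged. Therefore
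\[
[z^s]H(\pi,\pi',\sigma,\sigma';z)=[z^{2w-s}]H(\pi,\pi',\sigma',\sigma;z),
\]
and (iii) follows from (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:split}]
We use induction on $m$, for all even $\mu$ at once. If $m=0$, write $\Eq$ as the sum of the indicators of the labellings on which it equals one. Each indicator is a product over the $r$ vertices. By the Cauchy--Schwarz inequality, their number is $\prod_e|\cP(w_e)|\le\exp(3\sqrt{ME})$.

Let $m\ge1$. Arrange the vertices in a $q\times q$ grid, with $q=r^{2^{m-1}}$. For all $i,j,k,l$ and $1\le t\le\mu/2$, pair the edge number $2t-1$ from $(i,j)$ to $(k,l)$ with the edge number $2t$ from $(i,l)$ to $(k,j)$. Every edge lies in exactly one pair. Call the tail and head labels $\pi,\pi'$ on the first edge and $\sigma,\sigma'$ on the second. Then $(\pi,\sigma)$ lies in row $i$ and $(\pi',\sigma')$ in row $k$. Also $(\pi,\sigma')$ lies in column $j$ and $(\pi',\sigma)$ in column $l$.

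Apply Lemma~\ref{lem:sep} to each pair $P$, of total weight $w_P$, and expand the product over the pairs. Fix one term $\prod_PF_{s_P}$. Since
\[
\sum_Ps_P+\sum_P(2w_P-s_P)\le2E,
\]
one of these two sums is at most $E$. If it is the first, call the rows \emph{lines} and put $w'_P=s_P$. Otherwise call the columns lines and put $w'_P=2w_P-s_P$. In either case, $F_{s_P}$ has rank at most $(E+1)^2|\cP(w'_P)|$ between its two couples of labels, and each couple lies in one line.

Every row of a nonzero real matrix is a combination, with coefficients in $[-1,1]$, of a fixed set of linearly independent rows. To see this, take a nonsingular submatrix of maximal order and of largest absolute determinant, and apply Cramer's rule. So $F_{s_P}$ is a sum of at most $(E+1)^2$ functions of the form
\[
\sum_{\lambda,\lambda'\in\cP(w'_P)}\mathbf 1_{\lambda=\lambda'}\,X_P(\lambda,\text{first couple})\,Y_P(\lambda',\text{second couple}),
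\qquad|X_P|\le1,\quad|Y_P|\le e^{6E^2}.
\]
After expanding these sums as well, $\Eq$ is a sum of at most $(2E+1)^{3M/2}$ terms.

For one such term, form a new graph whose vertices are the $q$ lines. Each pair $P$ becomes an edge of weight $w'_P$, with end labels $\lambda,\lambda'$, from row $i$ to row $k$ or from column $j$ to column $l$. Each ordered pair of lines has $\mu q^2/2$ edges, which is an even number. There are $M/2$ edges, of total weight at most $E$. If $\Eq'$ is the equality function of the new graph, our term equals
\[
\sum_{\text{new labellings}}\Eq'\cdot\prod_PX_PY_P .
\]

Apply the induction hypothesis to $\Eq'$. For each summand, the sum over new labellings factors over $r$ equal blocks of lines, and these are $r$ equal blocks of the original vertices. We obtain at most
\[
(2E+1)^{3M/2}\cdot(2E+1)^{3M/2}\exp\Bigl(3\sqrt{(M/2)E/2^{m-1}}\Bigr)
\]
$r$-split functions in total, which is the stated number. Each factor is a sum of at most $\prod_P|\cP(w'_P)|^2\le e^{3ME^2}$ terms. Each of these is bounded by $e^{6ME^2}\cdot(e^{6E^2})^{M/2}$. The factors are therefore bounded by $e^{12ME^2}$.
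\end{proof}

\end{document}
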